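# A SHORT PROOF OF THE SEMIDISCRETE COST APPROXIMATION BOUND IN ENTROPIC REGULARIZED OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a cost $h(d(x,y))$ on a compact connected Riemannian manifold $X$, where $d$ is the geodesic distance and $h$ is convex and nondecreasing. Tenetov, Wolansky, and Kimmel approximate the matrix $\exp(-\boldsymbol C/\varepsilon)$ by a matrix of rank at most $m$, built from $m$ points chosen by farthest point sampling. Their main estimate places the resulting error in the cost between $-\varepsilon\ln m$ and $A(\mathrm{Vol}(X)/m)^{1/\dim(X)}$. We give a short, self-contained proof of this estimate from one chain of inequalities and a count of disjoint balls. It uses no variational formula and no derivatives of $h$, and it includes the covering bound that the original proof assumes. The constant $A$ is explicit. It depends only on $h$, on $X$, and on the normalized mesh size of the sample, and examples show that none of these dependences can be removed.

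**Key words.** optimal transport, entropy regularization, geodesic distance, farthest point sampling, low-rank approximations

**AMS subject classifications.** 65D05, 90C08, 49M25

## 1. Introduction.

Entropic regularized optimal transport is usually computed by repeated multiplication with the pointwise exponential $\exp(-\boldsymbol C/\varepsilon)$ of an $n\times n$ cost matrix [4]. Several families of methods make this multiplication cheaper. One family replaces the matrix by a heat kernel, which suits the squared geodesic distance [9]. A second uses general low-rank schemes, such as the Nyström method [1]. A third uses low-rank factors with positive entries [8, 10].

The decomposition of Tenetov, Wolansky, and Kimmel [10] belongs to the third family. It smooths the semidiscrete approximation of Wolansky [13], in which mass travels through one of $m$ intermediate points. Its accuracy, for convex increasing functions of the distance on a compact manifold, is the subject of [10, Proposition 4]. The proof given there is the only one we know. It combines a variational formula for the cost, tangent line estimates, and a comparison with the unsmoothed semidiscrete cost. It also relies on an estimate of the covering radius of the intermediate points, which is stated without proof.

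Here we prove that proposition directly, in three short paragraphs. We keep from [10] the idea of using an intermediate point close to a midpoint. The simplification is to bound the cost of a route with two legs from below by the cost of its total length, and from above by the cost of twice its longer leg. One distance then remains to be estimated, and the sampling rule turns it into the diameter of $m$ disjoint balls.

The tools are classical. The separation property of farthest point sampling goes back to Gonzalez [5], and combining it with a volume count is standard; see Pronzato and Zhigljavsky [7]. Sampling from a dense subset of candidates is studied in [7, section 3.3] and [12]. For the unsmoothed cost $d$ on a graph, the bound by twice the covering radius appears in Kamousi et al. [6, proof of Lemma 3]. Our proof invokes none of these results.

The constant $A$ is called universal in [10]. Our constant does not depend on $m$, on $\varepsilon$, or on the matrix entry, and it depends on the sample only through its normalized mesh size. It also depends on $h$ and $X$. If any of these three dependences is dropped, the inequality is false.

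Section 2 fixes the setting, and section 3 contains the bound and its proof. In section 4 we compare the statement and the argument with those of [10]. After the conclusions, Appendix A gives the examples concerning the constant and the rate.

## 2. Preliminaries.

**2.1. The manifold.** Let $X$ be a compact connected Riemannian manifold of dimension $N\ge1$, with geodesic distance $d$, diameter $D$, and volume $V$. Boundary and corners are allowed, so rectangular images are included. We write $B(x,s)$ for the open ball and use two elementary facts.

First, any $x,y\in X$ have a *midpoint*, that is, a point within $d(x,y)/2$ of both. To find one, bisect paths from $x$ to $y$ whose lengths tend to $d(x,y)$, and take a limit point.

Second, there is $v=v(X)>0$ such that

$$\mathrm{Vol}\,B(x,s)\ge v s^N,\qquad x\in X,\quad 0\le s\le D. \tag{1}$$

Indeed, cover $X$ by finitely many closed coordinate cubes $\varphi([0,1]^N)$. By compactness there are $K\ge D$ and $b>0$ such that each $\varphi$ is $K$-Lipschitz for the maximum norm and has volume density at least $b$. If $x=\varphi(u)$ and $0<s\le D$, then $u$ lies in a subcube of side $s/(2K)$. Its image is contained in $B(x,s)$ and has volume at least $b(2K)^{-N}s^N$.

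**2.2. The sampling sets.** Let $X_n=\{x_1,\dots,x_n\}$ be any set of $n$ points of $X$. Its mesh size $\delta$ and its normalized mesh size $\kappa$ are defined by

$$\delta:=\max_{x\in X}d(x,X_n)=\kappa\,(V/n)^{1/N}. \tag{2}$$

For example, the cell centers of a regular grid on a cube have $\kappa=\sqrt N/2$ at every resolution.

Farthest point sampling [10, Algorithm 3] starts from any $z_1\in X_n$ and chooses

$$z_k\in\operatorname*{argmax}_{w\in X_n}d(w,Z_{k-1}),\qquad Z_k:=\{z_1,\dots,z_k\}, \tag{3}$$

with ties broken arbitrarily.

**2.3. The low-rank decomposition.** Let $h:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, and put $c(x,y):=h(d(x,y))$. Denote by $L$ the Lipschitz constant of $h$ on $[0,2D]$. It is finite, because all difference quotients there lie between $0$ and $h(2D+1)-h(2D)$. For $h(t)=t^p$ with $p\ge1$ we have $L=p(2D)^{p-1}$.

The cost of the route from $x$ to $y$ through $z$, and the approximate cost, are

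$$f_{xy}(z):=\tfrac12h\big(2d(x,z)\big)+\tfrac12h\big(2d(y,z)\big),\qquad
c^{Z_m,\varepsilon}(x,y):=-\varepsilon\ln\sum_{k=1}^m e^{-f_{xy}(z_k)/\varepsilon}. \tag{4}$$

Subscripts $ij$ denote values at $(x_i,x_j)$. The matrix $\{\exp(-c^{Z_m,\varepsilon}_{ij}/\varepsilon)\}$ equals $\boldsymbol R\boldsymbol R^t$, where $\boldsymbol R$ is the $n\times m$ matrix with entries $\exp(-h(2d(x_i,z_k))/(2\varepsilon))$. This is the decomposition [10, (21)–(22)].

## 3. Approximation bounds.

PROPOSITION 1 (Proposition 4 in [10], with an explicit constant). *Let $X$ be a compact connected Riemannian manifold, let $c=h(d)$ with $h$ convex and nondecreasing, and let $Z_m\subset X_n$ be chosen by* (3). *With $v$, $\kappa$, and $L$ as in section* 2, *put*

$$A:=2L\big(\kappa+2v^{-1/N}\big).$$

*Then, for all $\varepsilon>0$, $1\le m\le n$, and $x,y\in X$,*

$$c(x,y)-\varepsilon\ln m\;\le\;c^{Z_m,\varepsilon}(x,y)\;\le\;c(x,y)+A\,(V/m)^{1/N}. \tag{5}$$

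*In particular,* (5) *holds for every entry of the cost matrix.*

*Proof.* By the triangle inequality and the monotonicity and convexity of $h$, every $z\in X$ satisfies

$$c(x,y)\le h\big(d(x,z)+d(y,z)\big)\le f_{xy}(z)\le h\big(2\max\{d(x,z),d(y,z)\}\big). \tag{6}$$

So each of the $m$ terms of the sum in (4) is at most $e^{-c(x,y)/\varepsilon}$, which gives the lower bound.

Take $w\in X_n$ within $\delta$ of a midpoint of $x$ and $y$. Let $z$ be a point of $Z_m$ nearest to $w$, and put $r:=d(w,z)$. Both $d(x,z)$ and $d(y,z)$ are at most $d(x,y)/2+\delta+r$. Keeping only the term of $z$ in (4) and using (6), where all arguments of $h$ lie in $[0,2D]$, we get

$$c^{Z_m,\varepsilon}(x,y)\le f_{xy}(z)\le c(x,y)+2L(\delta+r). \tag{7}$$

The point $w$ was a candidate at every step of (3), so $d(z_k,Z_{k-1})\ge d(w,Z_{k-1})\ge r$ for $2\le k\le m$. Hence the $m$ balls $B(z_k,r/2)$ are disjoint, and $mv(r/2)^N\le V$ by (1). Thus $r\le2v^{-1/N}(V/m)^{1/N}$, while $\delta\le\kappa(V/m)^{1/N}$ because $m\le n$. Inserting these in (7) gives the upper bound. ∎

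The two sides of (5) can be balanced. If $m\ge2$ and $0<\varepsilon\le A(V/m)^{1/N}/\ln m$, then

$$|c^{Z_m,\varepsilon}_{ij}-c_{ij}|\le A\,(V/m)^{1/N},\qquad 1\le i,j\le n. \tag{8}$$

*Remarks.*

1. The points $x,y$ need not belong to $X_n$. The proposition therefore also covers the variant mentioned in [10, section 3.2], where $Z_m$ is drawn from a different sample than the one that carries the measures.
2. The proof uses the manifold only through midpoints and (1). It applies unchanged to any compact metric space with midpoints and a finite Borel measure satisfying (1), such as a rectangle with the $L_1$ distance.
3. For large $m$, the constant $v$ can be made to depend on the dimension alone, provided $X$ has no boundary and $N\ge2$. Let $s_0$ be half the injectivity radius. Croke [3, Proposition 14] proved that $\mathrm{Vol}\,B(x,s)\ge v_Ns^N$ for $s\le s_0$, with $v_N>0$ depending only on $N$. If $m>V/(v_Ns_0^N)$, then $m$ balls of radius $s_0$ cannot be disjoint. So $r/2<s_0$ in the proof, and $v_N$ may replace $v$.

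## 4. Comparison with the original proof.

**4.1. The statement.** Inequality (5) contains [10, (24)], with the same costs, the same sampling rule, and the same ranges of $\varepsilon$ and $m$.

The quantities $L$ and $\kappa$ impose no new restriction, since both are implicit in [10]. The constant there is the product of a bound on derivatives of $h$, which corresponds to our $2L$, and the constant $C$ in the covering estimate [10, (18)]. That estimate is used in the form

$$\max_{x\in X}d(x,Z_m)\le C\,(V/m)^{1/N},\qquad 1\le m\le n. \tag{9}$$

Since $Z_n=X_n$, the case $m=n$ of (9) says exactly that $\kappa\le C$. So, for fixed $X$ and $h$, our constant is bounded over any family of samples for which the original argument has a uniform constant.

**4.2. The argument.** The proof in [10] has four ingredients.

- It represents $h(d(x,y))$ as the least action of a curve, quoting [11], and deduces the identity $c(x,y)=\min_z f_{xy}(z)$. We use neither the representation nor the identity. The identity follows from (6) by taking $z$ to be a midpoint.
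- It compares the minimizer with a nearby point of $Z_m$ through a tangent line inequality for each leg, and then bounds the derivatives. Here the last inequality in (6), which says that an average is at most a maximum, handles both legs at once.
- It bounds the unsmoothed cost $\min_k f_{xy}(z_k)$ from both sides and transfers the result by the log-sum-exp estimate. We apply the same elementary bounds directly to the sum in (4), so no intermediate cost is introduced.
- It assumes (9). The last paragraph of our proof supplies the bound that is needed.

The last step cannot be left out of a complete proof. For $h(t)=t$ we have $c_{ii}=0$ and $c^{Z_m,\varepsilon}_{ii}\to2d(x_i,Z_m)$ as $\varepsilon\to0$. Thus the covering estimate at the sample points is a special case of the proposition.

One could also obtain (9) from the literature, by combining the 2-optimality of farthest point sampling [5], a correction for the finite candidate set [7, 12], and the order of the optimal covering radius of a manifold [2]. Counting the balls around $Z_m$ itself makes this comparison with an optimal configuration unnecessary.

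## 5. Conclusions.

For convex nondecreasing functions of the distance on a compact connected manifold, the error bound of [10] follows from the chain (6) and one packing argument. The proof also separates the three sources of error. Smoothing lowers the cost by at most $\varepsilon\ln m$. The mesh of the sample contributes at most $2L\delta$ to the upper bound, and the restriction to $m$ intermediate points contributes at most $4L(V/(vm))^{1/N}$.

## Appendix A. Limits of the estimate.

The following examples are not needed for the proof. They use only pairs of sample points, so they apply to the statement in [10] as well as to ours.

**A.1. The constant.** For $m=1$ and any $\varepsilon>0$,

$$c^{Z_1,\varepsilon}_{ii}-c_{ii}=h\big(2d(x_i,z_1)\big)-h(0). \tag{10}$$

Multiplying a strictly increasing $h$ by a large number shows that $A$ must depend on $h$.

Next, let $n$ be even and let $X$ be the flat torus with side lengths $1$ and $1/n$. Take $x_i=(i/n,0)$ and $h(t)=t$. Then $N=2$, $L=1$, and $\kappa=1/\sqrt2$ for every $n$, while $V=1/n$. At the sample point opposite $z_1$, the error (10) equals $1$. Hence any valid constant satisfies $A\ge\sqrt n$, and $A$ must depend on $X$.

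Finally, fix the circle $X=\mathbb R/2\mathbb Z$ and $h(t)=t^2$. Let $X_n\subset[0,\frac14]\cup[\frac34,1]$ contain $x=0$ and $y=1$. Then $c(x,y)=1$, whereas every $z\in X_n$ satisfies

$$f_{xy}(z)=1+4\big(z-\tfrac12\big)^2\ge\tfrac54.$$

The error at this pair is at least $\frac14-\varepsilon\ln m$. Taking $m=n$ and $\varepsilon\to0$ forces $A\ge n/8$. So $A$ must depend on the sample, even when $X$ and $h$ are fixed.

**A.2. The rate.** Let $X=\mathbb R/\mathbb Z$ and $h(t)=t$. Let $m\ge2$ be a power of two, and let $X_n$ consist of $n=2m$ equally spaced points, so that $\kappa=\frac12$. Each step of (3) bisects a longest gap, so $Z_m$ consists of every second sample point.

For $x_i\notin Z_m$, the values $f_{x_ix_i}(z_k)$ are $1/m,3/m,\dots,(m-1)/m$, each taken twice. With $u:=1/(m\varepsilon)$, the sum in (4) is at most $2\sum_{l\ge0}e^{-(2l+1)u}=1/\sinh u$. Therefore

$$c^{Z_m,\varepsilon}_{ii}-c_{ii}\ge\frac1m\cdot\frac{\ln\sinh u}{u},$$

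and the last factor tends to $1$ as $u\to\infty$. Thus the order of the upper bound in (5) is attained in this example.

It is still attained for the balanced choice $\varepsilon=A/(m\ln m)$, since then $u=(\ln m)/A\to\infty$. Consequently, the extra factor $1/\ln m$ in the display [10, (31)], which follows the proposition there, cannot hold in general. The valid consequence of the proposition is (8).
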